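\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Quadratic functional estimation in inverse problems with an approximately diagonal operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inverse problem becomes a Gaussian sequence model when it is written in the
singular basis of the operator. We ask how accurately this basis must be known
in order to estimate $\sum_i\theta_i^2$. The signal has smoothness $\alpha$ and
is observed with noise level $\epsilon$. The operator has degree of
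ill-posedness $\gamma$, is diagonal up to a relative error $q<1$, and its entries
are measured with noise level $\delta\le\epsilon$. We find the minimax risk up to
constant factors, uniformly in $\epsilon$, $\delta$ and $q\le q_0<1$. When
$\alpha\ge1/4$, the rate is that of the sequence model. When $\alpha<1/4$, this
remains true if and only if $q$ is below an explicit threshold, beyond which the
rate has infinitely many elbows. For fixed $q$ and $\delta=\epsilon$ the risk
has the exact order
$$
\epsilon^{\frac{8\alpha}{2\gamma+1}}
\exp\Big(-\tfrac{8}{2\gamma+1}\sqrt{\alpha(1-4\alpha)\log(1/q)\log(1/\epsilon)}\Big),
$$
with no logarithmic gap between the upper and the lower bound.
\end{abstract}

\noindent{\bf Mathematics Subject Classifications 2020:} 62G05, 62G20, 62C20, 60B20\\

\noindent{\bf Key Words:} error in the operator, inverse problem, minimax rate,
Pinsker filter, quadratic functional, random orthogonal matrix.

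\section{Introduction}

The data consist of a sequence and a matrix,
\begin{equation}\label{model}
Y_i=\theta_i-(K\theta)_i+\epsilon\,\sigma_i\xi_i,\qquad
X_{ij}=K_{ij}+\delta\,\sigma_i\xi_{ij},\qquad i,j\ge1 .
\end{equation}
Here the $\xi_i$ and $\xi_{ij}$ are independent standard Gaussian variables,
$\sigma_i=i^\gamma$ with $\gamma\ge0$, and $0<\delta\le\epsilon$. The quantity of
interest is $Q(\theta)=\sum_i\theta_i^2$, for $\theta$ in the ellipsoid
$$
\Sigma=\Big\{\theta:\ \sum_{i\ge1}i^{2\alpha}\theta_i^2\le L\Big\},\qquad\alpha,L>0 .
$$
The real matrix $K$ is a nuisance parameter, whose size we measure in the dyadic
Sobolev norms. Put $\lambda_i=2^j$ for $2^j\le i<2^{j+1}$ and
$\|x\|_\beta^2=\sum_i\lambda_i^{2\beta}|x_i|^2$. For a fixed $\nu>\alpha$ and for
$0<q<1$, we assume that $K$ belongs to
$$
\cK(q)=\big\{K:\ \|Kx\|_\beta\le q\|x\|_\beta\ \text{ for all $x$ and all }|\beta|\le\nu\big\}.
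$$
The minimax risk is
$$
\cR=\inf_{\widehat Q}\ \sup_{\theta\in\Sigma,\ K\in\cK(q)}
E\big[(\widehat Q-Q(\theta))^2\big].
$$

Model (\ref{model}) is the inverse problem with operator $A=\sigma^{-1}(I-K)$,
where $\sigma=\diag(\sigma_i)$. One observes $A\theta$ in white noise of level
$\epsilon$, and a calibration experiment gives the entries of $A$ in white noise
of level $\delta$. Every $A$ such that $\sigma A$ is bounded and coercive for
the norms $\|\cdot\|_\beta$, uniformly in $|\beta|\le\nu$, has this form for
some $q<1$ after multiplication by a constant. A small $q$ means that the chosen
basis nearly diagonalizes $A$.

\bigskip

The case $K=0$ is the sequence model of Butucea and Meziani~\cite{BM}, which
follows the work of Donoho and Nussbaum~\cite{DN} and Fan~\cite{Fan} on direct
observations. Their Pinsker-type estimator uses about $W$ coefficients and has
risk of order
\begin{equation}\label{known}
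\epsilon^2+\epsilon^{\frac{16\alpha}{4\alpha+4\gamma+1}},
\qquad\text{where }W=\epsilon^{-\frac{4}{4\alpha+4\gamma+1}} .
\end{equation}
This $W$ is larger than the number of coefficients used for estimating $\theta$.
On the first $W$ coordinates, the noise in $X$ has operator norm of order
$$
\rho=\delta\,W^{\gamma+1/2}.
$$
If $\delta=\epsilon$ and $\alpha<1/4$, then $\rho\to\infty$, whatever $\gamma$ is.
The estimator therefore relies on the diagonal form of $A$ at frequencies where
the noise in the calibration is larger than $A$ itself. This leads to our
question: how far from diagonal may the operator be before (\ref{known}) fails,
and what is the rate after that?

Errors in the operator were studied for the estimation of $\theta$ by Efromovich
and Koltchinskii~\cite{EK} and by Hoffmann and Reiss~\cite{HR}. In their classes
a noise level $\delta\le\epsilon$ does not change the rate. For the quadratic
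functional, the closest work is that of Kroll~\cite{Kroll}. There the singular
values are observed with noise, the singular basis is known, and the rate is
again (\ref{known}) when $\delta\le\epsilon$. Breunig and Chen~\cite{BC} reach
the analogue of (\ref{known}) in instrumental regression, where the operator is
unknown. They assume a smoothness larger than $1/2$, which excludes the case
$\rho\to\infty$.

A related difficulty occurs in regression with a rough unknown design density.
Robins {\it et al.}~\cite{Robins} treat it by estimating the terms of a series
expansion, with truncations that depend on the order of the term. For variance
estimation in that setting, Aronow and Lopatto~\cite{AL} give upper and lower
bounds whose ratio is $e^{O(\sqrt{\log n})}$. Kong and Valiant~\cite{KV} estimate
a quadratic form in an inverse covariance matrix through unbiased estimators of
polynomial approximations. We borrow the general scheme of \cite{Robins,KV}, and
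we use Hermite polynomials for unbiased estimation as in Lepski
{\it et al.}~\cite{LNS}.

\bigskip

We determine $\cR$ up to constant factors. The expansion has to be carried to a
degree $k$ that tends to infinity, so we cannot afford to lose powers of $k$.
For the upper bound we rearrange the Neumann series and filter each monomial
according to a mean of the frequencies that it involves. For the lower bound we
take $K$ proportional to a random rotation. Its posterior moments are bounded
through Schwinger--Dyson equations, a tool of random matrix theory for which we
refer to Collins {\it et al.}~\cite{CGM}. We do not treat adaptation, the case
$\delta>\epsilon$, or sharp constants in the nonparametric rates.

Section~\ref{proc} defines the estimator and states the results.
Section~\ref{proofs} proves them, using three lemmas given in the Appendix.

\section{Estimation procedure and results}\label{proc}

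Put $a=4\alpha+4\gamma+1$ and $b=2\gamma+1$. For each integer $k\ge0$ let
\begin{equation}\label{rk}
N_k=\Big(\frac{q^{2k}}{\epsilon^4\delta^{2k}}\Big)^{\frac1{a+kb}},\qquad
r_k=q^kN_k^{-2\alpha}=\epsilon^2N_k^{2\gamma+1/2}\big(\delta N_k^{b/2}\big)^k,
\end{equation}
and let $r=\max_{k\ge0}r_k$. The maximum exists because $r_k\to0$. Note that
$N_0=W$ and $r_0^2=\epsilon^{16\alpha/a}$.

We first expand $Q(\theta)$ in terms of $K$ and $z=(I-K)\theta$, which are the
means of the observations. For a complex diagonal matrix $\Omega$ and complex
vectors $x,y$, write
$$
x^{(l)}=(\Omega K)^l\Omega x,\qquad \Delta(x,y)=q^2x^\top y-(Kx)^\top Ky ,
$$
where $\top$ is transposition without conjugation. Define symmetric bilinear
forms by $S_0^\Omega(x,y)=x^\top\Omega y$ and, for $k\ge1$,
$$
S_k^\Omega(x,y)=x^\top y^{(k)}+y^\top x^{(k)}
-\sum_{l,l'\ge0,\ l+l'=k-2}\Delta\big(x^{(l)},y^{(l')}\big).
$$
The Neumann series gives $Q(\theta)=\sum_{k\ge0}T_k$ with
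$T_k=\sum_{l+l'=k}(K^lz)^\top K^{l'}z$. We have $S_k^I(z,z)=T_k-q^2T_{k-2}$, with
$T_{-1}=T_{-2}=0$. Hence
\begin{equation}\label{series}
Q(\theta)=\frac1{1-q^2}\sum_{k\ge0}S_k^I(z,z).
\end{equation}
The reason for this rearrangement is that $S_k^I(z,z)=O(q^k)$, whereas $T_k$ can
be of order $kq^k$.

Next we filter each term. Fix a real $C^\infty$ function
$h(x)=\int e^{\ii tx}\widehat h(t)\,dt$ supported in $[-1,1]$, with $h(0)=1$. Let
$s=(\alpha+\nu)/2$, let $c_0\in(0,1]$ be a small constant, and put
$$
n_k=c_0\Big(\frac{q^k}{r}\Big)^{\frac1{2\alpha}},\qquad
m_k=\big\lfloor(k+1)^{2/\alpha}n_k\big\rfloor,\qquad
D_k=\frac{\diag\big((\lambda_i/n_k)^{2s}\big)}{k+1}.
$$
With $z$ and $K$ restricted to the first $m_k$ coordinates, set
\begin{equation}\label{Fk}
F_k(z,K)=\int S_k^{\exp(\ii tD_k)}(z,z)\,\widehat h(t)\,dt ,
\end{equation}
and let $F=(1-q^2)^{-1}\sum_{k:\,n_k\ge1}F_k$. This is a real polynomial in
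finitely many variables. For instance, the monomial
$z_{i_0}K_{i_0i_1}\cdots K_{i_{k-1}i_k}z_{i_k}$ of $z^\top K^kz$ receives the weight
$$
h\Big(\frac1{k+1}\sum_{l=0}^k\Big(\frac{\lambda_{i_l}}{n_k}\Big)^{2s}\Big).
$$
Our estimator is the unbiased estimator of $F(z,K)$, namely
\begin{equation}\label{estimator}
\widetilde Q=E\big[F(\widetilde z,\widetilde K)\mid Y,X\big],\qquad
\widetilde z_i=Y_i+\ii\epsilon\sigma_i\xi_i',\quad
\widetilde K_{ij}=X_{ij}+\ii\delta\sigma_i\xi_{ij}',
\end{equation}
where the $\xi'$ are further independent standard Gaussian variables. In other
words, powers are replaced by Hermite polynomials. Unbiasedness follows from
$E(\xi+\ii\xi')^j=0$ for $j\ge1$. The term $k=0$ is a weighted sum of the
$Y_i^2-\epsilon^2\sigma_i^2$, as in \cite{BM}.

\begin{theorem}\label{main}
Fix $q_0\in(0,1)$. There are positive constants $c_0,\epsilon_0,c,C$, depending
only on $\alpha,\gamma,L,\nu,q_0$ and $h$, such that for all
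$0<\delta\le\epsilon\le\epsilon_0$ and $0<q\le q_0$,
$$
c\,(\epsilon^2+r^2)\ \le\ \cR\ \le\
\sup_{\theta\in\Sigma,\ K\in\cK(q)}E\big[(\widetilde Q-Q(\theta))^2\big]
\ \le\ C\,(\epsilon^2+r^2).
$$
\end{theorem}

The two expressions of $r_k$ in (\ref{rk}) correspond to the bias and to the
standard deviation of the term of degree $k$ in $K$. The rate is thus set by the
hardest degree. The next two theorems make it explicit. In both,
$\epsilon\to0$, $\delta\le\epsilon$ and $q\le q_0$.

\begin{theorem}\label{smooth}
If $\alpha\ge1/4$, then $\cR\asymp\epsilon^2+\epsilon^{16\alpha/a}$. If
$\alpha>\gamma+1/4$ and $q$ is fixed, then uniformly over $\Sigma\times\cK(q)$,
$$
E\big[(\widetilde Q-Q(\theta))^2\big]\le
4\big(\epsilon^2+\delta^2Q(\theta)\big)\sum_{i\ge1}\sigma_i^2w_i^2+o(\epsilon^2),
\qquad w=(I-K^\top)^{-1}\theta .
$$
\end{theorem}

The main term is the Cram\'er--Rao bound in model (\ref{model}). For $K=0$ and
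$\delta=0$ it is the efficiency constant of \cite{BM}.

\begin{theorem}\label{rough}
Let $\alpha<1/4$.
\begin{enumerate}
\item[(i)] We have $\cR\asymp\epsilon^{16\alpha/a}$ if and only if
$q^{3\gamma+1}\rho^{2\alpha}=O(1)$. For $\delta=\epsilon$ this condition reads
$$
q=O\Big(\epsilon^{\frac{2\alpha(1-4\alpha)}{(3\gamma+1)(4\alpha+4\gamma+1)}}\Big).
$$
\item[(ii)] If $\delta=\epsilon$ and $q=\epsilon^x$ with $x>0$, then
$\cR\asymp\epsilon^{\psi(x)}$, where
$$
\psi(x)=\min_{k\ge0}\Big\{2kx+\frac{8\alpha\,(2+k-kx)}{a+kb}\Big\}.
$$
The function $\psi$ is piecewise linear, with infinitely many break points
accumulating at $0$.
\item[(iii)] If $q$ is fixed and $\rho\ge1$, then
$$
\cR\asymp\delta^{8\alpha/b}
\exp\Big(-\frac8b\sqrt{\alpha\,a\,\log(1/q)\,\log\rho}\Big).
$$
For $\delta=\epsilon$ we have $a\log\rho=(1-4\alpha)\log(1/\epsilon)$.
\end{enumerate}
\end{theorem}

For $\alpha<1/4$, then, an arbitrarily small fixed error $q$ costs a power of
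$\epsilon$, even though the operator is measured as precisely as the signal.
By \cite{Kroll}, an error confined to the diagonal costs nothing. In (iii), the
factor $\delta^{8\alpha/b}$ is the squared bias at the frequency $\delta^{-2/b}$,
where the noise in $X$ has norm of order one. The exponential factor is what can
still be gained from higher frequencies.

\section{Proofs}\label{proofs}

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for
the Frobenius norm. The class $\cK(q)$ is stable under transposition and under
restriction to a set of coordinates. Also $\|z\|_\alpha\le2\sqrt L$.

\begin{proof}[Proof of Theorem~\ref{main}, upper bound]
We shall use that $q^kn_k^{-2\alpha}=c_0^{-2\alpha}r$, and that $r\ge r_j$ gives
\begin{equation}\label{nk}
n_k\le n_j\le c_0N_j\qquad(0\le j\le k).
\end{equation}
Moreover $n_k\ge1$ implies $q^k\ge r_0$, hence $k\le C\log(1/\epsilon)$.

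\medskip\noindent{\it The bias.}
We compare $F(z,K)$ with (\ref{series}) in three steps.

First, Lemma~\ref{twist} with $\beta=0$ gives $|S_k^I(z,z)|\le Cq^k$, on letting
the dimension tend to infinity. The omitted terms have $n_k<1$, that is
$q^k<c_0^{-2\alpha}r$. Their sum is at most $Cr$.

Second, $S_k^I(z,z)$ is a sum of at most $2(k+1)$ terms
$\pm q^{k-d}z^\top B_1\cdots B_dz$, with $d\in\{k,k-2\}$ and $B_l\in\{K,K^\top\}$.
Restriction to the first $m_k$ coordinates inserts the corresponding projection
$P_k$ at $d+1$ places. We insert it at one place at a time and use
$$
|x^\top(I-P_k)y|\le C(m_k+1)^{-2\alpha}\|x\|_\alpha\|y\|_\alpha .
$$
The change is at most $C(k+1)^2q^k(m_k+1)^{-2\alpha}\le C(k+1)^{-2}r$, which sums
to at most $Cr$.

Third, let $\mathcal E_k=\int(S_k^{\exp(\ii tD_k)}-S_k^I)\,\widehat h(t)\,dt$,
computed on the first $m_k$ coordinates. Since $\int\widehat h=1$, the remaining
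error in the $k$th term is $\mathcal E_k(z,z)$. By Lemma~\ref{twist},
$$
|\mathcal E_k(x,y)|\le Cq^k\min\big(\|x\|_{-s}\|y\|_s,\ n_k^{-2s}\|x\|_s\|y\|_s\big).
$$
Let $z_{[j]}$ be the part of $z$ on which $\lambda_i=2^j$. For $j\ge j'$ we get
$$
|\mathcal E_k(z_{[j]},z_{[j']})|\le
Cr\,n_k^{2\alpha}\min\big(1,(2^j/n_k)^{2s}\big)\,2^{-s(j-j')}\|z_{[j]}\|\,\|z_{[j']}\| .
$$
As $n_{k+1}/n_k\le q_0^{1/(2\alpha)}$ and $s>\alpha$, we have
$\sum_kn_k^{2\alpha}\min(1,(2^j/n_k)^{2s})\le C2^{2\alpha j}$. Therefore
$$
\sum_k|\mathcal E_k(z,z)|\le
Cr\sum_{j,j'}2^{-(s-\alpha)|j-j'|}\|z_{[j]}\|_\alpha\|z_{[j']}\|_\alpha
\le Cr\|z\|_\alpha^2 .
$$
Altogether $|E\widetilde Q-Q(\theta)|\le Cr$.

\medskip\noindent{\it The variance.}
For a polynomial $f(z,K)$ we measure the gradient by the norm
$$
|\nabla f|^2=\epsilon^2\sum_i\sigma_i^2|\partial_{z_i}f|^2
+\delta^2\sum_{i,j}\sigma_i^2|\partial_{K_{ij}}f|^2 .
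$$
The Gaussian Poincar\'e inequality reads
$\Var\widetilde Q\le E|\nabla\widetilde Q|^2$. By (\ref{estimator}),
$\nabla\widetilde Q=E[\nabla F(\widetilde z,\widetilde K)\mid Y,X]$, whose mean is
$\nabla F(z,K)$. Jensen's inequality gives
\begin{equation}\label{var}
\Var\widetilde Q\le|\nabla F(z,K)|^2+V(F)^2,\qquad
V(f)^2:=E\big|\nabla f(\widetilde z,\widetilde K)-\nabla f(z,K)\big|^2 .
\end{equation}
Note that $V$ is a seminorm. Fix $k$ with $n=n_k\ge1$. In this part of the
proof, $\lesssim$ means an inequality up to a factor $C(k+1)^C$.

Choose $\kappa>0$ with $e^{2\kappa}q_0<1$ and put $h_k(x)=e^{\kappa(k+1)x}h(x)$.
Then
$$
\int|\widehat h_k|\le C\big(\|h_k\|_{L^2}+\|h_k'\|_{L^2}\big)\lesssim e^{\kappa k}.
$$
Comparing the weights of the monomials, we may rewrite (\ref{Fk}) as
$$
F_k=\int S_k^{\Psi^2\exp(\ii tD_k)}(z,z)\,\widehat h_k(t)\,dt,\qquad
\Psi=\diag\big(e^{-\kappa(\lambda_i/n)^{2s}/2}\big).
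$$
The integrand is a sum of at most $2(k+1)$ terms $\pm q^{k-d}f$, where
$d\in\{k,k-2\}$ and
$$
f=(\Gamma_0z)^\top(\Gamma_0B_1\Gamma_1)\cdots(\Gamma_{d-1}B_d\Gamma_d)(\Gamma_dz),
\qquad B_l\in\{K,K^\top\}.
$$
The $\Gamma_l$ are diagonal, with entries bounded in modulus by those of $\Psi$,
except for at most one which is the identity. The gradient of $f$ in $z$ is a sum
of two vectors, each made of $d$ matrix factors and one vector factor. The
gradient in $K$ is a sum of $d$ matrices of rank at most one, each made of $d-1$
matrix factors and two vector factors. At the true parameter, each matrix factor
has norm at most $q$ for $\|\cdot\|_\alpha$. As
$\|\sigma x\|\le Cm_k^{(\gamma-\alpha)_+}\|x\|_\alpha$ in dimension $m_k$, we obtain
\begin{equation}\label{first}
|\nabla F_k(z,K)|\lesssim(e^\kappa q_0)^k\,\epsilon\,W^{(\gamma-\alpha)_+}.
\end{equation}

We turn to $V(f)$. Let $p=2(k+1)$. For a matrix $G$ of independent standard
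Gaussian variables and deterministic $B,B'$, Chevet's inequality and Gaussian
concentration (see \cite{Ver}) give
$$
\big(E\|BGB'\|^p\big)^{1/p}\le
C\big(\|B\|\|B'\|_F+\|B\|_F\|B'\|+\sqrt p\,\|B\|\|B'\|\big).
$$
We have $\|\Psi\sigma\|\le Cn^\gamma$, $\|\Psi\sigma\|_F\le Cn^{b/2}$ and
$\|\Psi\|_F\le C\sqrt n$. So the noise in a matrix factor has operator norm
bounded in $L^p$ by
$$
v=C_1\delta\,n^\gamma\big(\sqrt n+\sqrt{k+1}\big),
$$
where $C_1\ge1$ does not depend on $c_0$. For the two factors next to the
exceptional $\Gamma_l$ the bound is $\lesssim v$, because $m_k\lesssim n$. For a
vector factor it is $\lesssim u:=\epsilon n^{b/2}$. We split each factor into
its mean and its noise, apply H\"older's inequality, and use
$\sigma_i\lesssim n^\gamma$. This yields
$$
V(f)\lesssim\epsilon n^\gamma\big[(1+u)(q+v)^d-q^d\big]
+\delta n^\gamma\big[(1+u)^2(q+v)^{d-1}-q^{d-1}\big],
$$
the second term being absent if $d=0$. Now use
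$(q+v)^j-q^j\le jv(q+v)^{j-1}$, together with $\delta\le\epsilon$, $v\lesssim u$
and $\delta u\le\epsilon v$. We get
\begin{equation}\label{Vf}
V(f)\lesssim\max_{(k-4)_+\le j\le k}\ \epsilon^2n^{2\gamma+1/2}(q+v)^j .
\end{equation}

If $v\le(e^\kappa-1)q_0$, the $j$th expression in (\ref{Vf}) is at most
$(e^\kappa q_0)^jr_0$, since $n\le W$.

Suppose that $v>(e^\kappa-1)q_0$. Then $n>k+1$ for $\epsilon_0$ small, because
otherwise $v\le2C_1\epsilon(k+1)^{b/2}$, and $k\le C\log(1/\epsilon)$. Hence
$q+v\le C_2\delta n^{b/2}$, with $C_2$ independent of $c_0$. We choose $c_0$ so
that $C_2c_0^{b/2}\le q_0$. By (\ref{nk}) and (\ref{rk}), the $j$th expression in
(\ref{Vf}) is then at most $q_0^jr_j$.

In both cases $V(F_k)\lesssim(e^{2\kappa}q_0)^kr$. Summing over $k$ gives
$V(F)\le Cr$. With (\ref{var}) and the bound on the bias,
\begin{equation}\label{risk}
E\big[(\widetilde Q-Q(\theta))^2\big]\le|\nabla F(z,K)|^2+Cr^2 .
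\end{equation}
Finally, $\epsilon W^{\gamma-\alpha}=W^{-2\alpha-1/4}\le r$, so (\ref{first})
gives $|\nabla F(z,K)|\le C(\epsilon+r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, lower bound]
The bound $c(\epsilon^2+r_0^2)$ is classical and holds with $K=0$. For
$\epsilon^2$, compare $\theta_1=\sqrt L/2$ with $\theta_1=\sqrt L/2+\epsilon$, the
other coordinates being zero. For $r_0^2$, let $n=\lceil W\rceil$ and compare
$\theta=0$ with $\theta_i=\pm cn^{-\alpha-1/2}$ for $n<i\le2n$, with independent
signs. The $\chi^2$ divergence is
$\prod_i\cosh(\theta_i^2/(\epsilon\sigma_i)^2)-1\le e^{c^4/2}-1$.

It remains to consider the case $r=r_k>r_0$ with $k\ge1$. The first expression of
$r_k$ in (\ref{rk}) shows that $N_k<W$. The second one then gives
\begin{equation}\label{facts}
\epsilon N_k^{b/2}\ge\delta N_k^{b/2}>1,\qquad
q^k\sqrt{N_k}=N_k^{2\alpha}\,\epsilon^2N_k^b\,(\delta N_k^{b/2})^k>N_k^{2\alpha}.
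\end{equation}
In particular $N_k>\epsilon^{-2/b}$ and $k\le C\log N_k$. All $o(1)$ terms below
are therefore uniform in $\delta$ and $q$ as $\epsilon\to0$.

\medskip\noindent{\it The two priors.}
Let $m$ be a power of two with $C_3N_k\le m<2C_3N_k$, where $C_3\ge336^2$ will be
chosen later. We take $\theta$ and $K$ supported on the indices $2m\le i<4m$,
where $\lambda_i$ is constant, and identify this block with
$\mathbb R^m\times\mathbb R^m$. We replace $\sigma_i$ by $m^\gamma$ on the block.
This can only reduce the minimax risk, as the original data are recovered by
adding noise.

Let $O$ be Haar distributed on $SO(m)$, and let $g\sim N(0,I_m/m)$ be independent
of $O$. Let $J$ be the rotation of the plane by the angle $\pi/(2k)$. Put
$U=J\otimes O$ and $\mu=c_1m^{-\alpha}$. The two priors are
$$
K=qU,\qquad z=\mu\,(g,\pm O^kg)=\mu\,(I\pm U^k)(g,0),\qquad\theta=(I-qU)^{-1}z .
$$
Since $U$ is orthogonal, $K\in\cK(q)$. For a suitable $c_1\in(0,1]$, we have
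$\theta\in\Sigma$ whenever $\|g\|\le2$, an event of probability $1-o(1)$. We
denote by $P_\pm$ the laws of $(Y,X)$.

\medskip\noindent{\it Separation of the functional.}
We use the identity
$$
(I-qU^\top)^{-1}(I-qU)^{-1}=\frac1{1-q^2}\sum_{j\in\mathbb Z}q^{|j|}U^j .
$$
It gives
$$
Q(\theta)=Q_\pm\|g\|^2+\mu^2\sum_{j\ne0}e_j\,g^\top O^jg,\qquad
Q_\pm=\frac{2\mu^2(1\pm q^k)}{1-q^2},
$$
with deterministic coefficients satisfying $\sum|e_j|\le C$. The $m/2$
eigenangles of $O$ in $[0,\pi]$ form a determinantal process with kernel
$\pi^{-1}(1+2\sum_{l=1}^{m/2-1}\cos lx\cos ly)$, see \cite[Chapter~3]{Meckes}.
Hence, for $j\ne0$, $\Tr O^j$ has mean $0$ or $1$ and variance at most $2m$. So
$$
E(g^\top O^jg)^2\le m^{-2}\big(E(\Tr O^j)^2+2m\big)\le5/m .
$$
It follows that $E(Q(\theta)-Q_\pm)^2\le C\mu^4/m$, which is $o(\mu^4q^{2k})$ by
(\ref{facts}). On the other hand $Q_+-Q_-\ge4\mu^2q^k$.

\medskip\noindent{\it Distance between $P_+$ and $P_-$.}
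The law of $(O,X)$ is the same under both priors. Let $X^{ll'}$,
$l,l'\in\{1,2\}$, be the four $m\times m$ blocks of $X$. Given $X$, the matrix $O$
has density proportional to $\exp(m\Tr(H^\top O))$ with respect to Haar measure,
where
$$
H=\frac q{\delta^2m^b}\sum_{l,l'}J_{ll'}X^{ll'}=2t^2O+t\sqrt{2/m}\;G,\qquad
t=\frac q{\delta m^{b/2}},
$$
and $G$ is an $m\times m$ standard Gaussian matrix. By (\ref{facts}),
$t\le C_3^{-1/2}\le1/336$. As $P(\|G\|>3\sqrt m)\le e^{-m/2}$, the event
$\|H\|\le7t$ has probability $1-o(1)$. We fix $X$ in this event, so that
Lemma~\ref{haar} applies with $x=112\,t\le1/3$.

Given $O$, the vector $(\epsilon^2m^{2\gamma}+\mu^2/m)^{-1/2}Y$ is centered
Gaussian with covariance $I\pm p\Pi$, where
$$
\Pi=\begin{pmatrix}0&O^{-k}\\O^k&0\end{pmatrix},\qquad
p=\frac{\mu^2}{\epsilon^2m^b+\mu^2}\le\frac{m^{-2\alpha}}{\epsilon^2m^b}\le m^{-2\alpha}.
$$
We may assume $p\le1/2$. Let $\chi^2$ be the divergence of its law given $X$ from
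$N(0,I)$. Under $N(0,I)$, the product of the likelihood ratios of $N(0,I+B)$ and
$N(0,I+B')$ has mean $\det(I-BB')^{-1/2}$ when $\|B\|,\|B'\|<1$. So for both signs
$1+\chi^2=Ee^\Phi$, where
$$
\Phi=-\log\det(I-p^2O^kO'^{-k})=\sum_{j\ge1}\frac{p^{2j}}j\Tr\big[(O^kO'^{-k})^j\big]
$$
and $O,O'$ are independent draws from the law of $O$ given $X$.

In the notation of Lemma~\ref{haar}, the first trace has mean
$\|EO^k\|_F^2\le mM_k^2\le mx^{2k}+Ck^3$. For $j\ge2$ we condition on $O'$ and
find that the $j$th trace has mean at most $mM_{jk}\le mx^{2k}+Cj^3k^3$.
Furthermore, $\Phi$ is Lipschitz with constant $2kp^2\sqrt m$. By
Lemma~\ref{haar}, with an absolute constant $C$,
$$
\log(1+\chi^2)\le E\Phi+16k^2p^4\le C\big(mp^2x^{2k}+p^2k^3\big).
$$
Here $p^2k^3=o(1)$, and
$$
mp^2x^{2k}\le112^{2k}\,\frac{q^{2k}}{\epsilon^4\delta^{2k}m^{a+kb}}
=112^{2k}\Big(\frac{N_k}m\Big)^{a+kb}\le\frac1{C_3}.
$$
We choose $C_3$ large and then $\epsilon_0$ small, so that $\chi^2\le1/16$. Each of
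the two conditional laws is then within $1/8$ of $N(0,I)$ in total variation.
The distance between $P_+$ and $P_-$ is thus at most $1/4+o(1)\le1/2$.

\medskip\noindent{\it Conclusion.}
Choose the sign uniformly at random. For any estimator $\widehat Q$, the test
that compares $\widehat Q$ with $(Q_++Q_-)/2$ errs with probability at least
$1/4$. With probability $1-o(1)$ we have $\theta\in\Sigma$ and
$|Q(\theta)-Q_\pm|\le\mu^2q^k$. So, with probability at least $1/8$,
$\theta\in\Sigma$ and $|\widehat Q-Q(\theta)|\ge\mu^2q^k$. This gives
$\cR\ge\mu^4q^{2k}/8\ge c\,r_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{smooth}]
From (\ref{rk}) we get $N_k=W(q/\rho)^{2k/(a+kb)}$, so that
\begin{equation}\label{ratio}
\frac{r_k}{r_0}=q^k\Big(\frac\rho q\Big)^{\frac{4\alpha k}{a+kb}}
=\big(q^{4\gamma+1+kb}\rho^{4\alpha}\big)^{\frac k{a+kb}} .
\end{equation}
If $\alpha\ge1/4$, then $\rho\le\epsilon^{(4\alpha-1)/a}\le1$ and $r=r_0$. This
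proves the first claim.

Let now $\alpha>\gamma+1/4$ and let $q$ be fixed. Then $r=o(\epsilon)$. The
gradient of $Q=\|(I-K)^{-1}z\|^2$ in $(z,K)$ is $(2w,2w\theta^\top)$, and its
squared norm $|\nabla Q|^2$ is the main term in the theorem. By (\ref{risk}), it
is enough to show that $|\nabla F-\nabla Q|=o(\epsilon)$ uniformly.

Fix $k$ and $t$. Since $n_k\to\infty$ and $\gamma<\alpha$, the matrices
$P_k\exp(\ii ltD_k)-I$, $l=0,1,2$, tend to zero as operators from
$\|\cdot\|_\alpha$ to $\|\cdot\|_\gamma$. Replace the factors $P_k\exp(\ii ltD_k)$
by $I$ one at a time. This shows that the gradient of
$S_k^{\exp(\ii tD_k)}(z,z)$ in (\ref{Fk}) differs from that of the $k$th term
$S_k^I(z,z)$ of (\ref{series}) by $o(\epsilon)$, uniformly in the parameters. Both
gradients are bounded by $C(k+1)^2q^k\epsilon$. Dominated convergence in $t$ and
$k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rough}]
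Here $\epsilon\le r_0$, so $\cR\asymp r^2$.

(i) Put $\eta=q^{6\gamma+2}\rho^{4\alpha}$. By (\ref{ratio}), we have
$r_1/r_0=\eta^{1/(a+b)}$, and $r_k/r_0\le\max(1,\eta)^{1/b}$ for all $k$. Hence
$r=O(r_0)$ if and only if $\eta=O(1)$. For $\delta=\epsilon$, substitute
$\rho=\epsilon^{-(1-4\alpha)/a}$.

(ii) The formula for $\psi$ follows from (\ref{rk}). The slopes of the affine
functions in it tend to infinity, so only finitely many are minimal somewhere on
a given compact subset of $(0,\infty)$. Their values at $0$ decrease strictly
with $k$, because $a<2b$. Thus the minimizing $k$ tends to infinity as $x\to0$.

(iii) Put $y=k+a/b$. Since $r_0\rho^{4\alpha/b}=\delta^{4\alpha/b}$, formula
(\ref{ratio}) becomes
$$
r_k=\delta^{4\alpha/b}q^{-(4\alpha+a)/b}
\exp\Big(-\Big[y\log\frac1q+\frac{4\alpha a}{b^2y}\log\frac\rho q\Big]\Big).
$$
The minimum of the bracket over real $y>0$ is
$\frac4b\sqrt{\alpha a\log(1/q)\log(\rho/q)}$. Moving from the minimizer up to the
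next admissible $y$ adds at most $(1+a/b)\log(1/q)$. Replacing $\log(\rho/q)$ by
$\log\rho$ also changes the minimum by a bounded amount.
\end{proof}

\section{Appendix}

In the first two lemmas, $K\in\cK(q)$ is a finite matrix and the vectors are
complex. The constants depend neither on the dimension nor on $q$.

\begin{lemma}\label{pick}
Let $0\le\beta<\nu$ and let $\Omega$ be diagonal and unitary. If
$x^{(l+1)}=\Omega Kx^{(l)}$ and $y^{(l+1)}=\Omega Ky^{(l)}$ for all $l\ge0$, then
for all $j\ge0$,
$$
\sum_{l+l'=j}\big|\Delta(x^{(l)},y^{(l')})\big|
\le C_\beta\,q^{j+2}\|x^{(0)}\|_{-\beta}\|y^{(0)}\|_\beta .
$$
\end{lemma}

\begin{proof}
We use the matrix form of Pick's theorem \cite{AM}: if $B(\cdot)$ is holomorphic
on the unit disc and $\|B(\cdot)\|\le1$, then the kernel
$(I-B(w)^*B(w'))/(1-\bar ww')$ is positive semidefinite.

Let $\Lambda=\diag(\lambda_i)$. The function
$\zeta\mapsto q^{-1}\Lambda^\zeta K\Lambda^{-\zeta}$ has norm at most one on the
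strip $|\operatorname{Re}\zeta|<\nu$. The map $w=\tan(\pi\zeta/(4\nu))$ sends this
strip conformally onto the disc, and sends $\pm\beta$ to real points $\pm w_0$.
Apply the Cauchy--Schwarz inequality for the kernel to the vector
$\Lambda^{-\beta}\bar x$ at $-w_0$ and the vector $\Lambda^\beta y$ at $w_0$. With
$d_\beta(y)^2=q^2\|y\|_\beta^2-\|Ky\|_\beta^2$, this gives
$$
|\Delta(x,y)|\le\frac{1+w_0^2}{1-w_0^2}\,d_{-\beta}(x)\,d_\beta(y).
$$
Since $\|Ky^{(l)}\|_\beta=\|y^{(l+1)}\|_\beta$, the sum
$\sum_lq^{-2l-2}d_\beta(y^{(l)})^2$ telescopes and is at most
$\|y^{(0)}\|_\beta^2$. The same holds for $x$ with $-\beta$. We conclude by the
Cauchy--Schwarz inequality in $l$.
\end{proof}

\begin{lemma}\label{twist}
For $k\ge0$, real $t$ and $\beta\in\{0,s\}$,
\begin{align*}
\big|S_k^{\exp(\ii tD_k)}(x,y)\big|&\le Cq^k\|x\|_{-\beta}\|y\|_\beta,\\
\big|\partial_tS_k^{\exp(\ii tD_k)}(x,y)\big|&\le Cq^kn_k^{-2s}\|x\|_s\|y\|_s .
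\end{align*}
\end{lemma}

\begin{proof}
Let $\Omega=\exp(\ii tD_k)$. The terms $x^\top y^{(k)}$ and $y^\top x^{(k)}$ are
each at most $q^k\|x\|_{-\beta}\|y\|_\beta$ in modulus, and Lemma~\ref{pick} bounds
the remaining sum. This proves the first inequality. For the second, note that
$$
\partial_ty^{(l)}=\ii\sum_{j=0}^l(\Omega K)^{l-j}D_ky^{(j)},\qquad
\|D_ky^{(j)}\|_{-s}\le\frac{q^jn_k^{-2s}}{k+1}\,\|y\|_s .
$$
For fixed $j$, the sequence $(\Omega K)^{l-j}D_ky^{(j)}$, $l\ge j$, satisfies the
recursion of Lemma~\ref{pick}. By that lemma and the symmetry of $\Delta$, its
total contribution to the derivative is at most
$Cq^{k-j}\|D_ky^{(j)}\|_{-s}\|x\|_s$. We sum over the $k+1$ values of $j$, and
treat the derivatives of the $x^{(l)}$ in the same way.
\end{proof}

\begin{lemma}\label{haar}
Let $m\ge8$, $0<x\le1/3$ and $\|H\|\le x/16$. Let $O,O'$ be independent, with
density proportional to $\exp(m\Tr(H^\top O))$ on $SO(m)$.
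\begin{enumerate}
\item[(i)] If a real function $f(O,O')$ is $\ell$-Lipschitz for the Frobenius
norm, then $\Var f\le8\ell^2/m$ and $\log Ee^f\le Ef+4\ell^2/m$.
\item[(ii)] Let $M_j=\sup\|E[OB_1OB_2\cdots OB_j]\|$, the supremum being over
deterministic real matrices with $\|B_l\|\le1$. Then, with an absolute constant
$C$,
$$
M_k\le\min\big(1,\ x^k+Ck^3/m\big)\qquad\text{for all }k\ge1 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the Bakry--\'Emery criterion, see \cite[Section~4.4.2 and
Appendix~F]{AGZ}. On a compact connected manifold, a density $e^{-\varphi}$ with
$\mathrm{Ric}+\mathrm{Hess}\,\varphi\ge R>0$ satisfies $\Var f\le\ell^2/R$ and
$\log Ee^{f}\le Ef+\ell^2/(2R)$. For the Frobenius metric, $SO(m)$ has
$\mathrm{Ric}=(m-2)/4$. Along a geodesic $e^{tT}O$, with $T$ antisymmetric and
$\|T\|_F=1$, the second derivative of $m\Tr(H^\top O)$ is at most
$m\|H\|\le m/48$ in modulus. So we may take $R=m/8$, also on the product space.

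(ii) Let $w=OB_1\cdots OB_j$. For $0\le l<j$, write $w=u_lv_l$ with
$u_l=OB_1\cdots OB_l$ and $u_0=I$. Differentiating the invariance of Haar measure
under $O\mapsto e^{tT}O$ gives
$$
\sum_{l=0}^{j-1}E[u_lTv_l]+mE\big[\Tr(H^\top TO)\,w\big]=0 .
$$
Take $T=e_ie_{i'}^\top-e_{i'}e_i^\top$, where $(e_i)$ is the canonical basis. Keep
row $i$ and sum over $i$. We obtain row $i'$ of the Schwinger--Dyson equation
$$
\sum_{l=0}^{j-1}E\big[\Tr(u_l)v_l-u_l^\top v_l\big]
+mE\big[(OH^\top-HO^\top)w\big]=0 .
$$
The term $\Tr(u_0)v_0$ equals $mw$. For $l\ge1$, the function $\Tr u_l$ is
$l\sqrt m$-Lipschitz, so (i) gives
$\|E[\Tr(u_l)v_l]\|\le mM_lM_{j-l}+\sqrt8\,l$. With $M_0=1$, we deduce
\begin{equation}\label{SD}
M_j\le\sum_{l=1}^{j-1}M_lM_{j-l}+\|H\|(M_{j-1}+M_{j+1})+\frac{3j^2}m,\qquad j\ge1 .
\end{equation}

Fix $k$ and put $y=m/(C_4k^3)$, where the absolute constant $C_4$ is such that
$\sum_j3j^2ye^{-j/k}/m\le1/16$. Clearly $M_j\le1$ for all $j$, so there is nothing
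to prove if $y<1$. Otherwise let
$$
\omega_j=\min\big(x^{-j},ye^{-j/k}\big),\qquad Z(H)=\sum_{j\ge1}\omega_jM_j .
$$
The sequence $\log\omega_j$ is concave and vanishes at $0$, hence
$\omega_{l+l'}\le\omega_l\omega_{l'}$. Also $\omega_j\le\omega_{j\pm1}/x$.
Multiplying (\ref{SD}) by $\omega_j$ and summing gives
$$
Z(H)\le Z(H)^2+\tfrac18Z(H)+\tfrac18 .
$$
Thus $Z$ never takes the value $1/2$ on the ball $\|H\|\le x/16$.

At $H=0$, (\ref{SD}) shows that the partial sums $Z_j$ of the series satisfy
$Z_j\le Z_{j-1}^2+1/16$, with $Z_0=0$. So $Z(0)\le1/8$. The law of $O$ is
continuous in $H$ for the total variation distance and $\sum\omega_j<\infty$,
hence $Z$ is continuous. Therefore $Z<1/2$ on the whole ball, and
$M_k\le1/\omega_k\le x^k+e/y$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM} {\sc Agler, J., and McCarthy, J.~E.}
{\em Pick Interpolation and Hilbert Function Spaces}. Amer. Math. Soc., 2002.

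\bibitem{AGZ} {\sc Anderson, G.~W., Guionnet, A., and Zeitouni, O.}
{\em An Introduction to Random Matrices}. Cambridge Univ. Press, 2010.

\bibitem{AL} {\sc Aronow, P.~M., and Lopatto, P.}
Nearly-minimax variance estimation under rough random design.
arXiv:2607.13170 (2026).

\bibitem{BC} {\sc Breunig, C., and Chen, X.}
Simple adaptive estimation of quadratic functionals in nonparametric IV models.
arXiv:2101.12282.

\bibitem{BM} {\sc Butucea, C., and Meziani, K.}
Quadratic functional estimation in inverse problems. arXiv:0902.2309 (2009).

\bibitem{CGM} {\sc Collins, B., Guionnet, A., and Maurel-Segala, E.}
Asymptotics of unitary and orthogonal matrix integrals.
{\em Adv. Math. 222} (2009).

\bibitem{DN} {\sc Donoho, D.~L., and Nussbaum, M.}
Minimax quadratic estimation of a quadratic functional.
{\em J. Complexity 6} (1990).

\bibitem{EK} {\sc Efromovich, S., and Koltchinskii, V.}
On inverse problems with unknown operators.
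{\em IEEE Trans. Inform. Theory 47} (2001).

\bibitem{Fan} {\sc Fan, J.}
On the estimation of quadratic functionals. {\em Ann. Statist. 19} (1991).

\bibitem{HR} {\sc Hoffmann, M., and Reiss, M.}
Nonlinear estimation for linear inverse problems with error in the operator.
{\em Ann. Statist. 36} (2008), 310--336.

\bibitem{KV} {\sc Kong, W., and Valiant, G.}
Estimating learnability in the sublinear data regime.
{\em Advances in Neural Information Processing Systems 31} (2018).

\bibitem{Kroll} {\sc Kroll, M.}
Rate optimal estimation of quadratic functionals in inverse problems with
partially unknown operator and application to testing problems.
arXiv:1805.04345.

\bibitem{LNS} {\sc Lepski, O., Nemirovski, A., and Spokoiny, V.}
On estimation of the $L_r$ norm of a regression function.
{\em Probab. Theory Related Fields 113} (1999).

\bibitem{Meckes} {\sc Meckes, E.~S.}
{\em The Random Matrix Theory of the Classical Compact Groups}.
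Cambridge Univ. Press, 2019.

\bibitem{Robins} {\sc Robins, J., Li, L., Tchetgen, E., and van der Vaart, A.}
Higher order influence functions and minimax estimation of nonlinear functionals.
In {\em Probability and Statistics: Essays in Honor of David A. Freedman}.
IMS, 2008.

\bibitem{Ver} {\sc Vershynin, R.}
{\em High-Dimensional Probability}. Cambridge Univ. Press, 2018.

\end{thebibliography}

\end{document}
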